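# THE ASYMPTOTICS OF THE MINIMUM VOLUME ELLIPSOID ESTIMATOR IN INCREASING DIMENSION

Claude

*Autonomous unpublished manuscript*

In fixed dimension the minimum volume ellipsoid estimator obeys a cube root law. We determine the exact order of its error when the dimension $k$ tends to infinity in any manner with $k/n\to0$. At the normal model the cube root law holds only from $n\asymp k^{5/2}$ onwards. For $k^{3/2}\ll n\ll k^{5/2}$ it gives way to a fourth root law and the estimator is asymptotically linear. For $n\ll k^{3/2}$ a square root law holds and the efficiency is positive.

## 1. Introduction and notation

**1.1. Introduction.** The minimum volume ellipsoid of Rousseeuw (1985) is the smallest ellipsoid covering $h$ of $n$ observations in $\mathbb R^k$, usually with $h\approx n/2$. Its centre $\hat\mu$ and its shape matrix $\hat\Sigma$, scaled to determinant 1, are affine equivariant and highly robust. Davies (1992), Theorem 8, proved that at elliptical distributions they converge at the rate $n^{-1/3}$ to the maximizer of a Gaussian process with quadratic drift. Their asymptotic efficiency is therefore zero. His proof builds on Kim and Pollard (1990), and related results are due to Nolan (1991). Berthet and Einmahl (2022) extended the limit theorem to general classes of convex sets.

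In all this work $k$ is fixed. For increasing $k$, Vapnik–Chervonenkis bounds show that the ellipsoid has nearly its nominal probability once $n\gg k^2$; see Gao, Shan, Srinivas and Vijayaraghavan (2025), who study its computation. For another cube root estimator, the maximum score estimator, Mukherjee, Banerjee and Ritov (2019) obtain the rate $(k/n)^{1/3}$ up to a logarithm. We know of no determination of the rate of the minimum volume ellipsoid in increasing dimension.

A count of parameters would suggest $(k^2/n)^{1/3}$, but this is not the answer. We measure the error at a spherical model by

$$L=\operatorname{tr}\hat\Sigma^{-1}-k+\hat\mu^T\hat\Sigma^{-1}\hat\mu .$$

This is twice the Kullback–Leibler divergence of $N(0,I)$ from $N(\hat\mu,\hat\Sigma)$. When bounded, it has the order of the squared Euclidean error of $(\hat\mu,\hat\Sigma)$. For normal data with $h/n\to1/2$ and $k\to\infty$, our results are as follows.

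| Sample size | Loss, in probability | Order of $\sqrt L$ |
|---|---|---|
| $k\ll n\ll k^{3/2}$ | $L\sim k^2/n$ | $k\,n^{-1/2}$ |
| $k^{3/2}\ll n\ll k^{5/2}$ | $L\sim\frac23\pi^{1/4}k^{5/4}n^{-1/2}$ | $k^{5/8}n^{-1/4}$ |
| $n\gtrsim k^{5/2}$ | $L\asymp k^{5/3}n^{-2/3}$ | $k^{5/6}n^{-1/3}$ |

The sample mean and covariance have $L\sim k^2/(2n)$, so the efficiency in the first range is $1/2$. On the other hand $L\to0$ if and only if $n/k^{5/2}\to\infty$.

Section 2 describes the elliptical models we treat, which include the $t$-distributions, and Section 3 gives a first bound. In Section 4 we obtain the exact asymptotics in the first two ranges, a linear representation and a Gaussian limit law. Section 5 contains the main result, Theorem 4, which gives matching upper and lower bounds for every $k=o(n)$ tending to infinity. It also shows that the central limit theorem for the volume, Theorem 7 of Davies (1992), persists at the normal model if and only if $n/k^7\to\infty$. We do not determine the constant in the cube root range or a separate rate for $\hat\mu$.

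Several devices are borrowed. We bound the volume from above by perturbing the identity with rank one matrices formed from the data. This construction and the near orthogonality in Lemma 5(a) come from ellipsoid fitting [Kane and Diakonikolas (2022), Potechin, Turner, Venkat and Wein (2022), Bandeira, Maillard, Mendelson and Paquette (2023)]. The bound from below uses the duality with $D$-optimal designs [Sibson (1972), Titterington (1975)]. The comparison of drift and noise in Section 5 follows Kim and Pollard (1990) and Davies (1992).

**1.2. Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms. For symmetric matrices $\langle A,B\rangle=\operatorname{tr}AB$, and $\|A\|_j$ is the $\ell_j$ norm of the eigenvalues. Put $\Phi(x)=x-1-\log x$. For positive definite $M$ and $\Sigma$ with orthonormal eigenpairs $(x_i,e_i)$ and $(\sigma_j,e_j')$, let

$$D(M,\Sigma)=\operatorname{tr}\Sigma^{-1}M-\log\det\Sigma^{-1}M-k=\sum_{i,j}(e_i^Te_j')^2\,\Phi(x_i/\sigma_j).\tag{1}$$

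Positive constants $c,C$ do not depend on $n$, and inequalities are asserted for large $n$. We write $Z\asymp_p\delta$ if $Z/\delta$ and $\delta/Z$ are both $O_p(1)$. In proving such statements we may pass to subsequences.

Apart from the inequalities of Bernstein, Paley–Zygmund and Vapnik–Chervonenkis, we use the following results. The $X_i$ are independent and the $\epsilon_i$ are independent random signs.

**(I1)** If $\varphi(x,\cdot)$ vanishes at 0 and has Lipschitz constant $\beta(x)$, then for any class of functions $g$,
$$\mathbb E\sup_g\Big|\sum_i\big[\varphi(X_i,g(X_i))-\mathbb E\varphi(X_i,g(X_i))\big]\Big|\le4\,\mathbb E\sup_g\Big|\sum_i\epsilon_i\beta(X_i)g(X_i)\Big|$$
[Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12].

**(I2)** A quadratic polynomial $Q\not\equiv0$ of a standard normal vector satisfies $\mathbb P(|Q|\le\eta\,\mathbb E|Q|)\le C\sqrt\eta$ [Carbery and Wright (2001)].

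**(I3)** If $Z=\sup_g\sum_i g(X_i)$ with $0\le g\le1$, then $\log\mathbb Ee^Z\le(e-1)\mathbb EZ$. This is the inequality for self-bounding functions [Boucheron, Lugosi and Massart (2013), Theorem 6.12].

**(I4)** If $Z=\sup_g\sum_i g_i(X_i)$ over a countable class with centred summands in $[-1,1]$, then $\operatorname{Var}Z\le\sup_g\operatorname{Var}\sum_i g_i(X_i)+2\mathbb EZ$ [Klein and Rio (2005), Corollary 1.1].

## 2. The model

**2.1. Assumptions.** Throughout, $k\to\infty$, $k/n\to0$ and $h/n\to\gamma\in(0,1)$. The observations $X_1,\dots,X_n$ are independent with law $P$ and density $f(\|x\|^2)$, where $f=f_n$ is nonincreasing. Elliptical models reduce to this case by equivariance. We choose the scale so that $P(\|x\|^2\le k)=h/n$.

Write $X=RV$, where $V$ is uniform on the sphere of radius $\sqrt k$ and independent of $R>0$. Put
$$\xi=2k\log R,\qquad G(v)=\mathbb P(\xi\le v),\qquad Y=VV^T-I .$$

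**(A)** *There are numbers $w=w_n\to\infty$, $w\le k$, such that the densities $p_n$ of $\xi/w$ have a common Lipschitz constant and converge pointwise to a probability density $p$ with $p(0)>0$.*

Under (A), which is assumed from now on, the $p_n$ are uniformly bounded and $\xi/w$ is tight. We fix $c_0\in(0,1/2]$ with $p_n\ge p(0)/2$ on $[-2c_0,2c_0]$.

The density of $(k/2)^{1/2}\log(\chi^2_k/k)$ is proportional to $\exp\{-\frac k2\Phi(e^{y\sqrt{2/k}})\}$. Hence the normal model satisfies (A) with $w=\sqrt{2k}$ and with $p$ a translate of the standard normal density. The $t$-model with a fixed number $\nu$ of degrees of freedom satisfies (A) with $w=k$ and with $p$ a translate of the density of $-\log\chi^2_\nu$.

For $\theta=(\mu,\Sigma)$ with $\det\Sigma=1$, let
$$q_\theta(x)=(x-\mu)^T\Sigma^{-1}(x-\mu),\qquad E(\theta,v)=\{q_\theta\le ke^{v/k}\}.$$
The volume of $E(\theta,v)$ is proportional to $e^{v/2}$. For $\theta_0=(0,I)$ we have $E(\theta_0,v)=\{\xi\le v\}$.

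The minimum volume ellipsoid is denoted by $E(\hat\theta,\hat v)$. It exists almost surely by Lemma 1 of Davies (1992), and any tie is broken uniformly at random. Let $\mathcal I$ be a set of $h$ indices of observations which it covers. If $v_0$ is the $h$th smallest $\xi_i$, then $\hat v\le v_0$. As $G(v_0)$ is a uniform order statistic,

$$\sqrt n\,v_0/w\Rightarrow N\big(0,\gamma(1-\gamma)/p(0)^2\big).\tag{2}$$

The rate will be

$$\delta=\begin{cases}k^2/n,&n\le k^2/w,\\ (k^2w/n)^{1/2},&k^2/w\le n\le k^2w,\\ (k^2w/n)^{2/3},&n\ge k^2w.\end{cases}$$

In every case $\delta=o(k)$.

**2.2. The population problem.** We have $\mathbb EY=0$, $\|Y\|^2=k(k-1)$ and

$$\mathbb E\langle A,Y\rangle^2=\frac{2k}{k+2}\Big\|A-\frac{\operatorname{tr}A}kI\Big\|^2,\qquad\mathbb E(b^TV)^2=\|b\|^2 .\tag{3}$$

The variables $\langle A,Y\rangle$ and $b^TV$ are uncorrelated, and their $L^4$ norms are at most $C\|A\|$ and $C\|b\|$. This follows from the corresponding Gaussian moments. For unit $x$, the variable $x^TYx$ has bounded subexponential norm. Bernstein's inequality on a $1/4$-net of the unit sphere therefore gives, for nonrandom $u$,

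$$\mathbb E\Big\|\sum u_iY_i\Big\|_\infty\le C\big(\sqrt k\|u\|+k\max|u_i|\big).\tag{4}$$

Given $\theta$, put $A=\Sigma^{-1}-I$, $b=\Sigma^{-1}\mu$ and
$$d_\theta(x)=q_\theta(x)-\|x\|^2=x^TAx-2b^Tx+b^T\mu,\qquad L=L(\theta)=\operatorname{tr}A+b^T\mu .$$

**LEMMA 1.** (a) *If $I+A$ is positive definite and $D=D(I+A,I)$, then $A=A'+A''$ with $\|A'\|^2\le CD$ and $\|A''\|_1\le CD$.*

(b) *For every $\theta$ we have $D=\operatorname{tr}A\le L$ and $\|A\|+\|b\|+L\asymp\sqrt L+L$. If $L$ is bounded, the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$, and $L\asymp\|\Sigma-I\|^2+\|\mu\|^2$.*

**PROOF.** Split the eigenvalues $\alpha$ of $A$ at 1. We have $\Phi(1+\alpha)\ge c\alpha^2$ below this point and $\Phi(1+\alpha)\ge c\alpha$ above it, which gives (a). In (b), $\det\Sigma=1$ gives $D=\operatorname{tr}A$, and $\|b\|^2\le\|I+A\|_\infty\, b^T\mu\le CL(1+L)$. The remaining claims hold because the sublevel sets of $\Phi$ are compact in $(0,\infty)$ and $\Phi(x)\asymp(x-1)^2$ on them. □

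**LEMMA 2.** *For all $\theta$ and $v$ we have $P(E(\theta,v))\le G(v)$. If $|v|\le c_0w$, then*
$$P(E(\theta,v))\le G(v)-c\min(1,L(\theta)/w).$$

**PROOF.** The sets $E=E(\theta,v)$ and $\{\xi\le v\}$ have equal volume and $f$ is nonincreasing. Hence

$$G(v)-P(E)\ge\mathbb E\Big[1-\frac{f(ke^{v/k})}{f(\|X\|^2)};\ \xi\le v,\ X\notin E\Big]\ge0 .\tag{5}$$

The density of $\xi$ at $t$ is proportional to $e^{t/2}f(ke^{t/k})$. For $|v|\le c_0w$ and $\xi=v-y$ with $0\le y\le c_0w$, the ratio in (5) is therefore
$$e^{-y/2}\,\frac{p_n(v/w)}{p_n((v-y)/w)}\le e^{-y/2}(1+Cy/w)\le e^{-y/4}.$$

Let $\sigma=\sqrt L+L>0$ and $Q=d_\theta(e^{v/2k}V)$. By (3) and Lemma 1, $Q$ has nonnegative mean, and its $L^2$ and $L^4$ norms are of order $\sigma$. Thus $\mathbb EQ_+\ge\frac12\mathbb E|Q|\ge c\sigma$. By the Paley–Zygmund and Markov inequalities, there is a set of $V$ of probability at least $c$ on which $Q\ge c\sigma$ and $|V^TAV|+|b^TV|\le C\sigma$. On this set
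$$q_\theta(X)-ke^{v/k}\ge c\sigma-Cy(1+\sigma/k)>0$$
for $0\le y\le y_0=c'\min(\sigma,w)$. The expectation in (5) is consequently at least
$$\frac cw\int_0^{y_0}(1-e^{-y/4})\,dy\ge\frac cw\min(y_0^2,y_0)\ge c\min(1,L/w).\qquad\square$$

## 3. A first bound

To allow for heavy tails we put
$$\lambda=\max(1,R^2),\qquad z=\frac{\|X\|^2-k}\lambda,\qquad y_{\theta,s}=\min\Big(1,\frac s{L(\theta)}\Big)\frac{d_\theta(X)}\lambda\quad(s\ge1).$$
Then $z$ has the sign of $\xi$, and $c\min(|\xi|,k)\le|z|\le|\xi|$. Lemma 1 gives $\mathbb E(y_{\theta,s}^2\mid\xi)\le Cs^2$.

The expected number of observations with $|\xi|\le s$ is of order $N(s)=n\min(1,s/w)$. Since $\mathbb P(|z|\le t)\le Ct/w$ for all $t$,

$$n\,\mathbb E(s+|z|)^{-2}\le CN(s)/s^2 .\tag{6}$$

For fixed $K$ and $s\le Kw$ we also have

$$\mathbb E[s^2z^{-2};|\xi|>Ts]\le\Delta_K(T)\,s/w,\qquad\text{where }\Delta_K(T)\to0\text{ as }T\to\infty .\tag{7}$$

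Indeed $z^{-2}\le C(\xi^{-2}+w^{-2})$. The first term contributes at most $Cs/(Tw)$. With $x=s/w$, the second contributes $Cx^2\,\mathbb P(|\xi|/w>Tx)$. By tightness, $\sup_n\sup_{x\le K}x\,\mathbb P(|\xi|/w>Tx)\to0$.

**LEMMA 3.** *Let $\varphi(\xi,y)\in[0,1]$ have Lipschitz constant $\beta(\xi)$ in $y$, and let $S_\theta$ be the sum of $\varphi(\xi,y_{\theta,s})$ over the sample. Then*
$$\mathbb E\sup_\theta|S_\theta-\mathbb ES_\theta|\le C\big\{(k\sqrt s+s\sqrt k)(n\mathbb E\beta^2)^{1/2}+sk\sup\beta+\sqrt n\big\}.$$
*If $\beta\le C/(s+|z|)$, the bound is at most $CN(s)\kappa(s)$, where*
$$\kappa(s)=\Big(\frac{k^2}{sN(s)}\Big)^{1/2}+\Big(\frac k{N(s)}\Big)^{1/2}+\frac{k+\sqrt n}{N(s)} .$$

**PROOF.** Subtracting $\varphi(\xi,0)$ costs at most $\sqrt n$. We then apply (I1) and condition on the radii and signs. In
$$\lambda^{-1}d_\theta(X)=\lambda^{-1}R^2\big(\langle A'+A'',Y\rangle+\operatorname{tr}A\big)-2\lambda^{-1}R\,b^TV+\lambda^{-1}b^T\mu$$
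the radial coefficients are bounded. After multiplication by $\min(1,s/L)$, Lemma 1 bounds $\|A'\|$ by $C\sqrt s$, and it bounds $\|A''\|_1$, $\|b\|$, $\operatorname{tr}A$ and $b^T\mu$ by $Cs$. Now use $\mathbb E\|\sum u_iY_i\|\le k\|u\|$ for $A'$, (4) for $A''$, and $\mathbb E\|\sum u_iV_i\|\le\sqrt k\|u\|$ for $b$. On averaging over the signs, the scalar terms contribute $Cs(n\mathbb E\beta^2)^{1/2}$. The second statement follows from (6). □

**THEOREM 1.** $L(\hat\theta)=O_p(\max(1,\delta))$.

**PROOF.** See the Appendix. □

## 4. The square root and fourth root ranges

**4.1. Exact asymptotics.** In this section $n=o(k^2w)$. Define $a>0$, $\ell$ and $m$ by

$$n\,\mathbb E[(a+\xi)_+;\xi\le0]=k^2,\qquad\ell=\frac n{2k^2}\mathbb E[(a+\xi)_+^2;\xi\le0],\qquad m=\frac{k^2}a .\tag{8}$$

The first left-hand side equals $n\int_0^a\mathbb P(-t\le\xi\le0)\,dt$, which is of order $aN(a)$. Hence
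$$\ell\asymp a\asymp\delta\to\infty,\qquad\ell\le a/2,\qquad m\asymp N(a),\qquad k+\sqrt n=o(m),\qquad m=o(k^2).$$
Condition (A) gives

$$\begin{aligned}&a\sim k^2/h,&&\ell\sim a/2,&&\text{if }nw/k^2\to0,\\&a\sim k\big(2w/(np(0))\big)^{1/2},&&\ell\sim a/3,&&\text{if }nw/k^2\to\infty.\end{aligned}\tag{9}$$

These are the cases $a/w\to\infty$ and $a/w\to0$.

We write $B_u=\sum u_iY_i$ and introduce the weights
$$u_i^\circ=k^{-2}(a+\xi_i)_+\,1\{\xi_i\le0\}\in[0,1/m].$$
By (8) and Chebyshev's inequality,

$$\sum u_i^\circ=1+o_p(1),\qquad k^2\|u^\circ\|^2=2\ell+o_p(a),\qquad\sum u_i^\circ\xi_i=2\ell-a+o_p(a).\tag{10}$$

**THEOREM 2.** *If $n=o(k^2w)$, then*
$$L(\hat\theta)=\ell\,(1+o_p(1)),\qquad\hat v=-(a-\ell)(1+o_p(1)).$$
*Moreover $D(M,\hat\Sigma)=o_p(\ell)$, where*
$$M=I+\sum_{i=1}^nu_i^\circ Y_i\quad\text{if }a=O(w),\qquad M=\frac1h\sum_{i\in\mathcal I}V_iV_i^T\quad\text{if }a/w\to\infty .$$

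Together with (9) this gives the first two lines of the table. In the fourth root range the shape is thus governed by a sum of independent terms, with triangular weights on a thin layer inside the population ellipsoid. The proof needs three lemmas.

**LEMMA 4.** (a) $\hat v\le\ell-a+o_p(a)$.

(b) *Suppose $a=O(w)$. For each $\varepsilon>0$ there is a $T\ge1$ such that, with probability at least $1-\varepsilon$, at most $\varepsilon m$ indices $i\in\mathcal I$ have $\xi_i>Ta$.*

**PROOF.** Let $B$ be symmetric and traceless with $\|B\|_\infty\le1/2$. If $\mu=0$ and $\Sigma^{-1}$ is proportional to $I-B$, then

$$k\log\frac{q_\theta(X)}k\le\xi-\langle B,Y\rangle-\log\det(I-B).\tag{11}$$

Here $-\log\det(I-B)$ is at most $\|B\|^2$, and it equals $\frac12\|B\|^2(1+O(\|B\|_\infty))$.

(a) Fix a small $\varepsilon$ and choose $t$ with $n\mathbb P(0<\xi\le t)=\varepsilon m$. Then $t\le C\varepsilon a\le a$. Put $u_i=k^{-2}(a+\xi_i)_+1\{\xi_i\le t\}\le2/m$ and $B=B_u$.

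Given the radii, $\|B\|^2$ has mean $k(k-1)\|u\|^2$ and variance at most $4k^2\|u\|^4$. Also $\|B\|_\infty=o_p(1)$ by (4). Hence $-\log\det(I-B)\le\ell+C\varepsilon a+o_p(a)$.

We have $\langle B,Y_i\rangle=k(k-1)u_i+e_i$, where $e_i=\sum_{j\ne i}u_j\langle Y_j,Y_i\rangle$ is independent of $\xi_i$ and $\mathbb Ee_i^2\le Ca$. If $\xi_i\le t$, then
$$\xi_i-\langle B,Y_i\rangle\le\min(\xi_i,-a)+2a/k-e_i .$$
The right-hand side exceeds $-a+2\varepsilon a$ only if $|e_i|\ge c\varepsilon(a+|\xi_i|)$. By (6) the expected number of such indices is at most $C\varepsilon^{-2}m/a=o(m)$. But $h+\varepsilon m+o_p(m)$ indices have $\xi_i\le t$. So (11) gives $\hat v\le\ell-a+C\varepsilon a$ with probability tending to 1.

(b) By Theorem 1 and (a), there is a fixed multiple $s$ of $a$ such that $L(\hat\theta)\le s$ and $\hat v\le0$ with probability at least $1-\varepsilon/2$. Choose $K$ with $s\le Kw$. On this event every covered point has $z+y_{\hat\theta,s}\le0$. The number of covered points with $\xi>Ts$ is then at most $S_{\hat\theta}$, formed with
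$$\varphi=1\{\xi>Ts\}\min(1,y^2/z^2),\qquad\beta=2\cdot1\{\xi>Ts\}/z .$$
Since $ns/w\asymp k\sqrt{n/w}\asymp m$ and $s=o(k)$, Lemma 3 and (7) give
$$\mathbb E\sup_\theta S_\theta\le Cm\big(\Delta_K(T)+\Delta_K(T)^{1/2}\big)+o(m),$$
with $C$ independent of $T\ge1$. Take $T$ large and use Markov's inequality. □

**LEMMA 5.** *Let $k=o(N)$ and $N=o(k^2)$, let $K$ be fixed, and let $V_1,\dots,V_N$ be independent copies of $V$. The following hold uniformly over $u\in[-K/N,K/N]^N$.*

(a) $\|B_u\|^2=k^2\|u\|^2+o_p(k^2/N)$.

(b) $\|B_u\|_3^3=o_p(k^2/N)$ *and* $\|B_u\|_\infty+\|\sum u_iV_i\|=O_p(1)$.

(c) *With probability tending to 1, whenever $u$ is a probability vector, the covariance matrix of the $V_i$ under $u$ has all its eigenvalues above some $c(K)>0$.*

**PROOF.** See the Appendix. □

**LEMMA 6.** *Fix $T$ and $K$. For a probability vector $u$ carried by $\{i\in\mathcal I:|\xi_i|\le Ta\}$ with $\max u_i\le K/m$, put*
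$$\omega=\sum u_iR_i^{-2},\qquad\mu_u=\omega^{-1}\sum u_iV_i/R_i,\qquad\Gamma_u=I+B_u-\omega\mu_u\mu_u^T .$$
*Uniformly in such $u$, we have $\omega\to1$, $\|\mu_u\|+\|\Gamma_u\|_\infty+\|\Gamma_u^{-1}\|_\infty=O_p(1)$, $D(I,\Gamma_u)=\frac12k^2\|u\|^2+o_p(a)$ and*

$$D(\Gamma_u,\hat\Sigma)+\omega\,q_{\hat\theta}(\mu_u)\le\ell-a-\sum u_i\xi_i+\tfrac12k^2\|u\|^2+o_p(a).\tag{12}$$

**PROOF.** With probability tending to 1, at most $N=\lceil Cm\rceil$ indices have $|\xi_i|\le Ta$. We condition on the radii and apply Lemma 5 to these indices, adding further copies of $V$ if necessary.

For these indices $R_i\to1$ uniformly. By Lemma 5(b), $\Gamma_u$ therefore differs by $o_p(1)$ in operator norm from the covariance matrix in Lemma 5(c). This gives the norm bounds. For $x\ge c$, both $\Phi(x)$ and $\Phi(1/x)$ equal $\frac12(x-1)^2+O(|x-1|^3)$. Also $\operatorname{tr}(\Gamma_u-I)=O_p(1)$. Lemma 5(a) and (b) now show that $-\log\det\Gamma_u$ and $D(I,\Gamma_u)$ both equal $\frac12k^2\|u\|^2+o_p(a)$.

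For $i$ in the support of $u$, Lemma 4(a) and $a=o(k)$ give
$$R_i^{-2}q_{\hat\theta}(X_i)\le ke^{(\hat v-\xi_i)/k}\le k+\ell-a-\xi_i+o_p(a).$$
Completing the square, we find

$$\sum u_iR_i^{-2}q_{\hat\theta}(X_i)=\operatorname{tr}\hat\Sigma^{-1}\Gamma_u+\omega q_{\hat\theta}(\mu_u)=k+\log\det\Gamma_u+D(\Gamma_u,\hat\Sigma)+\omega q_{\hat\theta}(\mu_u).\tag{13}$$

These two displays imply (12). □

**PROOF OF THEOREM 2.** We may assume that $a=O(w)$ or $a/w\to\infty$. Write $M=I+B_{u^*}$, where $u^*$ is $u^\circ$ in the first case and uniform on $\mathcal I$ in the second. We first find a vector $u$, admissible in Lemma 6, such that

$$\sum|u_i-u_i^*|=o_p(1),\qquad k^2\|u\|^2=2\ell+o_p(a),\qquad\sum u_i\xi_i=2\ell-a+o_p(a).\tag{14}$$

If $a/w\to\infty$, take $u$ uniform on $\{i\in\mathcal I:|\xi_i|\le\sqrt{aw}\}$. By tightness this set has $h-o_p(n)$ elements, and (14) follows from (9).

Suppose $a=O(w)$, and put $\Pi=\sum_{i\notin\mathcal I}u_i^\circ|\xi_i|$. Fix $\varepsilon<1/4$ and work on the event of Lemma 4(b). There are $h+o_p(m)$ indices with $\xi_i\le0$. Those outside $\mathcal I$ can therefore be mapped injectively into $\{i\in\mathcal I:0<\xi_i\le Ta\}$, with at most $\varepsilon m+o_p(m)$ exceptions. Move their weights $u_i^\circ$ along this map, discard the exceptional weights and renormalize. By (10) the resulting vector $u$ is admissible and satisfies
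$$\sum u_i\xi_i\ge2\ell-a+\Pi-C\varepsilon a-o_p(a),\qquad k^2\|u\|^2\le2\ell+C\varepsilon a+o_p(a).$$
The left-hand side of (12) is nonnegative, so $\Pi\le C\varepsilon a+o_p(a)$, with $C$ independent of $T$. As $\varepsilon$ is arbitrary, $\Pi=o_p(a)$. For each $\eta>0$,
$$\sum_{i\notin\mathcal I}u_i^\circ\le\frac\Pi{\eta a}+\frac1m\#\{i:-\eta a\le\xi_i\le0\}\le C\eta+o_p(1).$$
Hence the renormalized restriction of $u^\circ$ to $\mathcal I$ satisfies (14).

With $u$ as in (14) and $\Gamma=\Gamma_u$, inequality (12) gives

$$D(\Gamma,\hat\Sigma)+q_{\hat\theta}(\mu_u)=o_p(a).\tag{15}$$

By (13), $ke^{\hat v/k}\omega\ge k-\ell+o_p(a)$, while $k\log\omega=-\sum u_i\xi_i+o(a)$. Thus $\hat v\ge\ell-a+o_p(a)$. With Lemma 4(a) this proves the statement on $\hat v$.

For any positive definite $M'$,
$$D(M',\hat\Sigma)=D(M',\Gamma)+D(\Gamma,\hat\Sigma)+\big\langle\Gamma^{1/2}\hat\Sigma^{-1}\Gamma^{1/2}-I,\ \Gamma^{-1/2}(M'-\Gamma)\Gamma^{-1/2}\big\rangle .$$
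We use this with $M'=I$ and $M'=M$. Lemma 5 applies to $u^*$ and $u-u^*$; if $a/w\to\infty$ we apply it to all $n\asymp m$ indices. The second factor of the inner product therefore has Frobenius norm $O_p(\sqrt a)$ and operator norm $O_p(1)$. Splitting the first factor by Lemma 1(a) and using (15), we see that the inner product is $o_p(a)$.

The choice $M'=I$ gives $\operatorname{tr}\hat\Sigma^{-1}-k=\ell+o_p(a)$. By (15) and Lemma 1(a), $\|\hat\Sigma^{-1}\|_\infty=o_p(a)$, so
$$\hat\mu^T\hat\Sigma^{-1}\hat\mu\le2q_{\hat\theta}(\mu_u)+2\|\hat\Sigma^{-1}\|_\infty\|\mu_u\|^2=o_p(a).$$
This proves the statement on $L(\hat\theta)$.

Finally, (14) and Lemma 5(a) give $\|M-\Gamma\|^2=o_p(a)$. We have $\|M^{-1}\|_\infty=O_p(1)$, by (4) in the first case and by Lemma 5(c) in the second. Since $\Phi(x)\le(x-1)^2/x$, formula (1) gives $D(M,\Gamma)=o_p(a)$. The choice $M'=M$ completes the proof. □

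**4.2. Weak convergence.** The divergence $D$ controls large eigenvalues of $\hat\Sigma$ only logarithmically. We therefore state the limit law for the matrix $\Sigma^*$ obtained from $\hat\Sigma$ by lowering to 2 any eigenvalues which exceed 2.

**THEOREM 3.** *Suppose $n\ge ck^2/w$ and $n=o(k^2w)$. Then only $o_p(\ell)=o_p(k)$ eigenvalues are lowered, and $\|\Sigma^*-M\|=o_p(\|M-I\|)$. Every fixed upper left block of*
$$\frac k{\sqrt{2\ell}}\Big(\Sigma^*-\frac{\operatorname{tr}\Sigma^*}kI\Big)$$
*converges weakly to a symmetric matrix whose entries on and above the diagonal are independent centred normal variables, with variance 2 on the diagonal and 1 off it.*

**PROOF.** By (4), the eigenvalues $x$ of $M$ lie in $[1/2,3/2]$ with probability tending to 1. For such $x$ and all $\sigma>0$,
$$(x-\min(\sigma,2))^2+1\{\sigma>2\}\le C\Phi(x/\sigma).$$
As $\|M-I\|^2=2\ell(1+o_p(1))$, the first two claims follow from (1) and Theorem 2.

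Given the radii, $M-I$ is a weighted sum of independent matrices. Here $\|u^\circ\|^2\sim2\ell/k^2$ and $\max u_i^\circ/\|u^\circ\|\to0$ in probability. By (3) and Lyapunov's theorem, the blocks of $k(M-I)/\sqrt{2\ell}$ have the stated limit.

Let $F$ be the traceless part of $\Sigma^*-M$. Its law is invariant under orthogonal conjugation. So for unit $x$, the variable $x^TFx$ is distributed as $k^{-1}\langle F,Y\rangle$ with $Y$ independent of $F$. By (3) this is $o_p(\sqrt\ell/k)$. By polarization the same holds for each entry of $F$. □

## 5. The cube root range and the general rate

**5.1. Two lemmas.** In this subsection $n\ge ck^2w$. Put $\rho=n/w$ and $r_n=(k^2/\rho)^{1/3}$. Then
$$r_n^2\asymp\delta=O(1),\qquad k\sqrt{\rho r_n}=\rho r_n^2\ge ck^2,\qquad v_0=o_p(r_n).$$
Let $\nu(E)=\#\{i:X_i\in E\}-nP(E)$. For fixed $K$ and $|v^*|\le c_0w$, define
$$\Omega(r,v^*)=\sup\big|\nu(E(\theta,v))-\nu(E(\theta_0,v^*))\big|,$$
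where the supremum is over $L(\theta)\le\min(K,r^2)$, $|v-v^*|\le r$ and $|v|\le c_0w$.

**LEMMA 7.** $\mathbb E\,\Omega(r,v^*)\le C(K)\,k\sqrt{\rho r}$ *for all $r>0$.*

**PROOF.** See the Appendix. □

**LEMMA 8.** *For some $\varepsilon>0$, $\mathbb P(\hat v\le v_0-\varepsilon^2r_n^2)\to1$.*

**PROOF.** Let $r=\varepsilon r_n\le1/8$ and $H=\min(k\sqrt{\rho r},\rho r)$. Then $\rho r\to\infty$ and $\sqrt{\rho r}=o(H)$. The constants below do not depend on $\varepsilon$.

We condition on $v_0$ and may assume that $|G(v_0)-h/n|\le\sqrt{k/n}$. The remaining observations can be taken to be independent, with $h-1$ inner ones conditioned on $\xi<v_0$ and $n-h$ outer ones conditioned on $\xi>v_0$. The densities of their $\xi_i$ sum to $nG'(1+O(\sqrt{k/n}))$.

Let $\mathcal B$ be the ball of radius $r$ in the space of traceless symmetric matrices. For $B\in\mathcal B$ put
$$F_i(B)=1\{\xi_i\le v_0+\langle B,Y_i\rangle-2r^2\},\qquad\bar F_i(B)=\mathbb EF_i(B).$$
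The density $G'$ is bounded by $C/w$ and has Lipschitz constant $C/w^2$. Since $\langle B,Y\rangle$ is centred, (3) gives, uniformly on $\mathcal B$,

$$\sum\bar F_i(B)\ge h-1-C\rho r^2-C\rho r\sqrt{k/n}=h-C\rho r^2-o(H).\tag{16}$$

Likewise $\operatorname{Var}\sum F_i(B)\le C\rho r$ and $|\bar F_i(B)-\bar F_i(B')|\le C\|B-B'\|/w$.

Let $Z$ be the supremum of $\sum(F_i-\bar F_i)$ over a countable dense subset of $\mathcal B$. We claim that $\mathbb EZ\ge cH$. With a small constant $c_1$, put
$$\alpha=\frac{c_1}k\sqrt{r/\rho},\qquad\hat B=\alpha\sum_j1\{|\xi_j-v_0|\le r\}\,Y_j .$$
Let $B_i$ be the same sum without its $i$th term, and let $\pi$ be the metric projection onto $\mathcal B$. Almost surely each $F_i$ is continuous at $\pi\hat B$, because the $\xi_i$ have densities given the indicators and the directions. Also $B_i$ is independent of $X_i$, and $\|\pi\hat B-\pi B_i\|\le\alpha k=o(r)$. Therefore

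$$\mathbb EZ\ge\sum_i\mathbb E\big[F_i(\pi\hat B)-F_i(\pi B_i)\big]-C\rho\alpha k .\tag{17}$$

The last term is $O(\sqrt{\rho r})=o(H)$. Projections are monotone maps, so $\langle\pi\hat B-\pi B_i,Y_i\rangle\ge0$ and every bracket in (17) is nonnegative.

Put $t_i=\langle B_i,Y_i\rangle-2r^2$ and $g=\min(\alpha k(k-1),r/2)$. Since $\mathbb E\|B_i\|^2\le Cc_1^2r^2$, we can fix $c_1$ so that the event $\mathcal A_i=\{\|B_i\|\le r/2,\ |t_i|\le r/2\}$ has probability at least $3/4$. On $\mathcal A_i$ neither $B_i$ nor $\hat B$ is moved by $\pi$, and the $i$th bracket equals 1 if $t_i<\xi_i-v_0\le t_i+g$.

The laws of the pairs $(B_i,Y_i)$ differ from one another by $O(r/w)$ in total variation. So either $\mathbb P(\mathcal A_i,\,t_i\ge-g/2)\ge1/4$ for all $i$, or $\mathbb P(\mathcal A_i,\,t_i<-g/2)\ge1/4$ for all $i$. The variable $\xi_i$ is independent of $(B_i,Y_i)$. In the first case each outer point thus contributes at least $cg/w$ to (17), and in the second case each inner point does. Since $\rho g\ge cH$, the claim follows.

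By (I4), $\operatorname{Var}Z=o((\mathbb EZ)^2)$. Moreover $\rho r^2/H=\max(\varepsilon^{3/2},\varepsilon r_n)$. For small $\varepsilon$ it follows from (16) that, with probability tending to 1, some $B\in\mathcal B$ has $\sum F_i(B)\ge h$. Then (11) gives $\hat v\le v_0-2r^2+r^2$. □

**5.2. The rate of convergence.** We return to arbitrary $k\to\infty$ with $k/n\to0$.

**THEOREM 4.** *Under* (A),
$$L(\hat\theta)\asymp_p\delta\qquad\text{and}\qquad v_0-\hat v\asymp_p\delta .$$
*In particular, $\|\hat\Sigma-I\|+\|\hat\mu\|\to0$ in probability if and only if $n/(k^2w)\to\infty$, and in that case its exact order is $(k^2w/n)^{1/3}$.*

**PROOF.** If $n=o(k^2w)$, the two relations follow from Theorem 2, since $v_0=o_p(\delta)$. We may therefore assume $n\ge ck^2w$. By Theorem 1 it suffices to work on the event $L(\hat\theta)\le K$, for an arbitrary fixed $K\ge\sup r_n^2$.

Let $\hat v\le v\le v_0$, with $|v|,|v_0|\le c_0w$. The ellipsoid $E(\hat\theta,v)$ contains at least as many observations as $E(\theta_0,v_0)$. Lemma 2 therefore gives

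$$c\rho\big(L(\hat\theta)+v_0-v\big)\le\nu(E(\hat\theta,v))-\nu(E(\theta_0,v_0)).\tag{18}$$

For the upper bounds take $v=\max(\hat v,-c_0w)$ and $Q=L(\hat\theta)+v_0-v$. Suppose $|v_0|\le r_n$ and $4^{j-1}r_n^2<Q\le4^jr_n^2$ with $j\ge1$. Then the right-hand side of (18) is at most $2\Omega(C4^jr_n,0)$. By Lemma 7 and Markov's inequality, this event has probability at most $C2^{-j}$. Summing over large $j$ gives $Q=O_p(r_n^2)$. As $w\to\infty$, we also have $v=\hat v$ outside an event of probability $o(1)$. This proves both upper bounds.

Lemma 8 gives the lower bound for $v_0-\hat v$. With $\varepsilon$ from that lemma, put $v^*=-\varepsilon^2r_n^2$ and apply (18) with $v=v_0+v^*$. Let $0<\eta<1$. If $L(\hat\theta)\le\eta^2r_n^2$ and $|v_0|\le\eta r_n$, we obtain
$$c\varepsilon^2\rho r_n^2\le\Omega(\eta r_n,v^*)+\Omega(\eta r_n,0)+|\nu(v^*<\xi\le0)| .$$
The right-hand side has expectation at most $(C\sqrt\eta+o(1))\rho r_n^2$. Hence
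$$\limsup_n\mathbb P\big(L(\hat\theta)\le\eta^2r_n^2\big)\le C\sqrt\eta/\varepsilon^2,$$
which is the remaining lower bound. The last statement of the theorem follows from Lemma 1(b). □

**THEOREM 5.** *The variable $\sqrt n\,\hat v/w$ has the normal limit in* (2) *if and only if $nw^2/k^8\to\infty$. The condition is $n/k^7\to\infty$ at the normal model and $n/k^6\to\infty$ at a $t$-model.*

**PROOF.** Since $\hat v\le v_0$, the two standardized variables have the same limit law if and only if their difference tends to 0 in probability. By Theorem 4 this means $\delta\sqrt n/w\to0$. For $n\le k^2w$ this ratio tends to infinity. For $n\ge k^2w$ its sixth power is $k^8/(nw^2)$. □

## APPENDIX

**Proof of Theorem 1.** Put $s_0=\max(1,\delta)$ and $\chi(x)=\min(1,(1-x)_+)$. Inspection of the three ranges gives

$$s_0N(s_0)\ge k^2,\qquad k+\sqrt n=o(N(s_0)),\qquad v_0=o_p(s_0).\tag{19}$$

The ellipsoid $E(\hat\theta,v_0)$ contains at least $h$ observations. We show that this is unlikely for any $\theta$ with $L(\theta)>K's_0$, when $K'$ is large. We treat large and moderate values of $L$ separately.

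*Large values.* Choose $T$ with $\mathbb P(|\xi|>Tw)\le\gamma/8$. Let $L\ge1$ and condition on a value of $\xi$ with $|\xi|\le Tw$, so that $e^{-T}\le R^2\le e^T$.

Let $\zeta=\varrho V$ be standard normal, with $\varrho$ independent of $V$. Then $\mathbb E|\varrho^2-1|\le C/\sqrt k$. We have $\mathbb Ed_\theta(R\zeta)\ge e^{-T}L$. By Lemma 1 and (3), $\mathbb E|d_\theta(R\zeta)-d_\theta(RV)|\le Ce^TL/\sqrt k$. Hence (I2) gives
$$\mathbb P\big(|d_\theta(X)|\le\eta e^TL\mid\xi\big)\le Ce^T\sqrt\eta+C/(\eta\sqrt k)\le\gamma/8$$
for a small fixed $\eta$.

Put $K=\max(1,4Te^T/\eta)$ and suppose $L\ge Kw$. On $\{|\xi|\le Tw\}$, the variable $\|X\|^2$ ranges over an interval of length at most $2Te^Tw\le\eta L/2$. There $d_\theta(X)<-\eta e^TL$ implies $X\in E(\theta,-Tw)$, which by Lemma 2 has probability at most $\gamma/8$.

Let $s=\max(Kw,K's_0)$. Take $\varphi=1$ for $|\xi|>Tw$, and $\varphi=\chi(2y/(\eta s)-1)$ otherwise. For $L(\theta)\ge s$ the preceding bounds show that $\mathbb ES_\theta\le3\gamma n/8$. If $v_0\le Tw$, a point of $E(\theta,v_0)$ with $|\xi|\le Tw$ has $d_\theta\le\eta L/2$. So $\varphi=1$ throughout $E(\theta,v_0)$. Since $N(s)=n$, Lemma 3 and (19) give

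$$\mathbb P(L(\hat\theta)\ge s)\le C\kappa(s)+o(1)\le CK'^{-1/2}+o(1).\tag{20}$$

*Moderate values.* Keep $K$ fixed. Let $s=2^{-j}Kw>K's_0$ with $j\ge0$, and consider $s/2<L(\theta)\le s$. With a new constant $T\ge1$ and a small $\varepsilon$, put
$$\varphi=\chi\Big(\frac{z+y-\varepsilon s}\tau\Big),\qquad\tau=\begin{cases}\varepsilon s,&|\xi|\le Ts,\\|z|/4,&|\xi|>Ts.\end{cases}$$
In the second case $|z|\ge cs/K\ge4\varepsilon s$. Thus $1/\tau\le C(T,\varepsilon)/(s+|z|)$.

We have $z+y_{\theta,s}=(q_\theta(X)-k)/\lambda$. On the event $2|v_0|\le\varepsilon s_0$, whose probability tends to 1, it follows that $\varphi=1$ throughout $E(\theta,v_0)$, for all these $s$.

Now suppose $\varphi>0$. If $|\xi|\le Ts$, then $\lambda\le e^{TK}$, and so $X\in E(\theta,2\varepsilon e^{TK}s)$. If $|\xi|>Ts$ and $X$ lies outside this ellipsoid, then $0<z+y_{\theta,s}<|z|/2$, and so $|y_{\theta,s}|\ge|z|/2$. Provided $2\varepsilon e^{TK}K\le c_0$, Lemma 2, Chebyshev's inequality and (7) give
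$$\mathbb ES_\theta\le h+\big(C\varepsilon e^{TK}+C\Delta_K(T)-c/K\big)\,ns/w .$$
Choose first $T$ and then $\varepsilon$ so that this is at most $h-c'N(s)$. By Lemma 3, the probability that $S_\theta\ge h$ for some such $\theta$ is at most $C\kappa(s)$.

Since $N(s)\ge N(s_0)s/(Ks_0)$, (19) gives $\kappa(s)\le C(s_0/s)^{1/2}$. The sum over $j$ is therefore at most $CK'^{-1/2}$. Together with (20) this proves the theorem. □

**Proof of Lemma 5.** For (a) and (b) we may take $K=1$. For $j\ge2$, the unit ball of the norm dual to $\|\cdot\|_j$ lies in the Frobenius unit ball. Taking $A$ in the former and using (I1), (3) and (4), we obtain

$$\mathbb E\sup_u\|B_u\|_j=\frac1N\mathbb E\sup_A\sum|\langle A,Y_i\rangle|\le C+\frac4N\mathbb E\Big\|\sum\epsilon_iY_i\Big\|_j\le C+Ck^{1/j}\sqrt{k/N}.\tag{21}$$

The cases $j=3$ and $j=\infty$ give the matrix bounds in (b). The vector bound follows from $\|\sum u_iV_i\|^2\le\|N^{-1}\sum V_iV_i^T\|_\infty$.

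In (a), the diagonal terms of $\|B_u\|^2$ sum to $k(k-1)\|u\|^2$. The off-diagonal terms sum to four times the average, over all subsets $J$ of indices, of $\sum_{i\in J}u_i\langle Y_i,B_u^J\rangle$, where $B_u^J=\sum_{j\notin J}u_jY_j$. We apply (I1) conditionally on $(Y_j)_{j\notin J}$ and then take expectations. This gives
$$\mathbb E\sup_u\frac1N\sum_{i\in J}|\langle Y_i,B_u^J\rangle|\le C\,\mathbb E\sup_u\|B_u\|+\frac4{N^2}\sum_{j\notin J}\mathbb E\Big|\Big\langle\sum_{i\in J}\epsilon_iY_i,Y_j\Big\rangle\Big| .$$
By (3) and (21) with $j=2$, the right-hand side is at most $Ck/\sqrt N=o(k^2/N)$.

For (c), a slab of width $2\eta$ has probability at most $C\eta$ under the law of $V$. Slabs have Vapnik–Chervonenkis dimension $O(k)=o(N)$. So with probability tending to 1, each contains at most $2C\eta N$ of the $V_i$. For $\eta=1/(4CK)$ its $u$-weight is at most $1/2$. The $u$-variance in every direction is then at least $\eta^2/2$. □

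**Proof of Lemma 7.** Constants may depend on $K$. We index the ellipsoids by $t=(A,\operatorname{tr}A,b,b^T\mu,v)$ and write them as $E_t$. By Lemma 1, the index set lies in a Euclidean ball of radius $Cr$ and dimension at most $2k^2$, centred at the index of $E(\theta_0,v^*)$.

We have $E_t=\{\xi\le\psi_t(V)\}$, where $\exp(\psi_t/2k)$ is the positive root $R$ of
$$\frac{V^T\Sigma^{-1}V}kR^2-2\frac{b^TV}kR=e^{v/k}-\frac{b^T\mu}k .$$
The quantities $V^T\Sigma^{-1}V/k$, $b^TV/k$ and the right-hand side lie in $[c,C]$, $[-1,1]$ and $[1/2,2]$ respectively. On this box the logarithm of the root is Lipschitz. Thus for $\|t-t'\|\le\eta$,

$$|\psi_t-\psi_{t'}|\le C\big(|\langle A-A',Y\rangle|+|(b-b')^TV|+\eta\big),\tag{22}$$

where primes now refer to $t'$. In particular $P(E_t\triangle E_{t'})\le C\eta/w$.

Fix $t'$, and let $Z_{t'}$ be the largest number of observations in $E_t\triangle E_{t'}$ over $\|t-t'\|\le\eta$. Put $\tau=\eta+|\xi-\psi_{t'}(V)|$, so that $\mathbb E(\tau^{-2}\mid V)\le C/(\eta w)$. By (22), the indicator of $E_t\triangle E_{t'}$ is at most $C\sum_g\min(1,g^2/\tau^2)$, where $g$ runs over $\langle A-A',Y\rangle$, $(b-b')^TV$ and $\eta$. Each term has mean at most $C\eta/w$ and Lipschitz constant $2/\tau$ in $g$. Since $\|Y\|\le k$ and $\|V\|\le k$, (I1) gives

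$$\mathbb EZ_{t'}\le C\rho\eta+C\eta k(n\mathbb E\tau^{-2})^{1/2}\le C\big(\rho\eta+k\sqrt{\rho\eta}\big).\tag{23}$$

If $\rho r\le k^2$, the lemma follows on taking $\eta=Cr$.

Otherwise choose $J$ so that $\eta=2^{-J}r$ satisfies $k^2/2<\rho\eta\le k^2$. We chain from the centre along $2^{-j}r$-nets of the index set, $1\le j\le J$. The $j$th net can be chosen with at most $\exp(Ck^2j)$ points. By Bernstein's inequality, the expected maxima of the links sum to at most
$$C\sum_{j=1}^J\Big(k\sqrt{\rho r\,2^{-j}j}+k^2j\Big)\le C\big(k\sqrt{\rho r}+k^2J^2\big).$$
The remainder is at most $\max_{t'}Z_{t'}+C\rho\eta$, with $t'$ in the last net. By (I3) and (23),
$$\mathbb E\max_{t'}Z_{t'}\le\log\sum_{t'}\mathbb Ee^{Z_{t'}}\le Ck^2J .$$
Finally $k^2J^2\le Ck^22^{J/2}\le Ck\sqrt{\rho r}$. □

## REFERENCES

BANDEIRA, A. S., MAILLARD, A., MENDELSON, S. and PAQUETTE, E. (2023). Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.

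BERTHET, P. and EINMAHL, J. H. J. (2022). Cube root weak convergence of empirical estimators of a density level set. *Ann. Statist.* **50** 1423–1446.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

CARBERY, A. and WRIGHT, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8** 233–248.

DAVIES, L. (1992). The asymptotics of Rousseeuw's minimum volume ellipsoid estimator. *Ann. Statist.* **20** 1828–1843.

GAO, C., SHAN, L., SRINIVAS, V. and VIJAYARAGHAVAN, A. (2025). Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.

KANE, D. M. and DIAKONIKOLAS, I. (2022). A nearly tight bound for fitting an ellipsoid to Gaussian random points. arXiv:2212.11221.

KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

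KLEIN, T. and RIO, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** 1060–1077.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

MUKHERJEE, D., BANERJEE, M. and RITOV, Y. (2019). Optimal linear discriminators for the discrete choice model in growing dimensions. arXiv:1903.10063.

NOLAN, D. (1991). The excess-mass ellipsoid. *J. Multivariate Anal.* **39** 348–371.

POTECHIN, A., TURNER, P., VENKAT, P. and WEIN, A. S. (2022). Near-optimal fitting of ellipsoids to random points. arXiv:2208.09493.

ROUSSEEUW, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications* (W. Grossmann, G. Pflug, I. Vincze and W. Wertz, eds.) 283–297. Reidel, Dordrecht.

SIBSON, R. (1972). Discussion of a paper by H. P. Wynn. *J. Roy. Statist. Soc. Ser. B* **34**.

TITTERINGTON, D. M. (1975). Optimal design: Some geometrical aspects of $D$-optimality. *Biometrika* **62** 313–320.
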